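# On the transitivity of optimal pairwise bipartite ranking functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Pairwise bipartite ranking; Expected ranking accuracy; ROC analysis; Fuzzy transitivity; Transitive closure; Jaccard index; Multi-class classification

## Abstract

The ranking functions of a one-versus-one ensemble are fitted separately, so their expected ranking accuracies (ERAs) need not obey any transitivity law. We show that a law appears once each function is optimal for its own pair of classes, and we determine this law exactly. For three classes it is transitivity with respect to the square of the Łukasiewicz t-norm divided by the product. For a cycle of any number of classes we give a necessary and sufficient condition, explicit up to the root of one scalar equation. The condition does not depend on the order in which the ERAs occur along the cycle. In particular, the optimal Gini coefficient violates the triangle inequality. We prove that the largest metric below it is the probability Jaccard distance used in locality-sensitive hashing, and we find the best possible bounds between these two quantities.

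## 1. Introduction

A common way to solve a multi-class problem is to fit one ranking function $f_{kl}$ to each pair of classes. The quality of $f_{kl}$ is measured by its expected ranking accuracy (ERA), the population version of the area under the ROC curve [1]. Waegeman and De Baets [16] asked when one ranking function can reproduce all ERAs of such an ensemble, and approached this question through transitivity. It is useful to distinguish three situations.

1. *One function serves all pairs.* The ERAs are then winning probabilities of independent random variables. Their transitivity has been studied since Trybuła [14]; see [6–8,16].
2. *The functions are arbitrary.* No distribution-independent law exists. For atomless classes with disjoint supports, each ERA can be set to any value, whatever the others are.
3. *Each function is optimal for its pair.* This is the situation that a consistent one-versus-one method approaches as the sample grows.

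This article concerns the third situation, whose transitivity does not seem to have been examined. **Which ERAs can an optimal one-versus-one ensemble have?** If the first class is hard to separate from the second, and the second from the third, then the first cannot be easy to separate from the third. We want the exact form of this statement.

Consider three classes on an input space with three points.

| | $x=1$ | $x=2$ | $x=3$ |
|---|---|---|---|
| $\mathcal D_1$ | 1/2 | 1/2 | 0 |
| $\mathcal D_2$ | 1/3 | 1/3 | 1/3 |
| $\mathcal D_3$ | 0 | 1/2 | 1/2 |

The optimal ERAs are $A^*_{12}=A^*_{23}=2/3$ and $A^*_{13}=7/8$. The corresponding Gini coefficients $g=2A^*-1$ are $1/3$, $1/3$ and $3/4$. So the most obvious candidate law, the triangle inequality for $g$, is false. We obtain three results.

1. The overlaps $E_{kl}=2(1-A^*_{kl})$ satisfy
$$E_{13}\ \ge\ \frac{\max(E_{12}+E_{23}-1,0)^2}{E_{12}E_{23}},$$
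and for three classes this inequality and its permutations are the only restrictions (Corollary 4.6). The example gives equality.
2. For a chain of any length, we compute the largest optimal ERA between its ends from the optimal ERAs of its steps (Proposition 4.3). This characterizes the optimal ERAs on every cycle (Proposition 4.5). Iterating the three-class law does not give the right answer.
3. The Łukasiewicz-transitive closure of the overlap relation is the probability Jaccard index (Proposition 5.3). This leads to sharp bounds between that index and the optimal ERA (Proposition 5.5).

The optimal ERA of a single pair is well understood [3,12], and its estimation is studied in [15]. Clémençon et al. [4] investigate when one function is optimal for all pairs. The closest result on chains is the group privacy theorem of Dong et al. [9], which bounds the ROC curve of a chain by the composition of the curves of its steps. We start from that inequality. It requires the entire curves, however, whereas we are given only their areas. The best bound from areas alone that we know of passes through the total variation distance; see (3) below. For short chains with small steps it overestimates the Gini coefficient by a factor close to two.

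The probability Jaccard index is due to Moulton and Jiang [13], and the coupling behind it is also studied in [2,11]. Its connection with ranking appears to be new.

Sections 2 and 3 collect the required notions on ranking and transitivity. Section 4 treats chains and cycles, and Section 5 the transitive closure. Two applications follow in Section 6.

## 2. Optimal expected ranking accuracy

Let $P$ and $Q$ be distributions on a measurable space $\mathcal X$, with densities $p$ and $q$ with respect to a finite measure $\mu$. For independent $X\sim P$ and $Y\sim Q$, the ERA of a ranking function $f:\mathcal X\to\mathbb R$ is
$$\Pr\{f(X)<f(Y)\}+\tfrac12\Pr\{f(X)=f(Y)\}.$$

**Definition 2.1.** The *optimal ERA* $A^*(P,Q)$ is the largest ERA of a measurable ranking function. The *optimal Gini coefficient* and the *overlap* are
$$g(P,Q)=2A^*(P,Q)-1,\qquad E(P,Q)=1-g(P,Q).$$
Given class distributions $\mathcal D_1,\dots,\mathcal D_r$, an ensemble $\{f_{kl}\mid k<l\}$ is *optimal* if each $f_{kl}$ attains $A^*_{kl}=A^*(\mathcal D_k,\mathcal D_l)$. We write $E_{kl}=E(\mathcal D_k,\mathcal D_l)$.

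As in [16], an ensemble is *ERA ranking representable* if one function has the same ERA as $f_{kl}$ on every pair $k<l$. The first two of the following properties are standard (see [3,12] for background).

**Proposition 2.2.**

1. *The overlap is*
$$E(P,Q)=\iint\min\big(p(x)q(y),\,q(x)p(y)\big)\,d\mu(x)\,d\mu(y).\tag{1}$$
*Thus $g(P,Q)$ is the total variation distance between $P\otimes Q$ and $Q\otimes P$. It is symmetric, continuous in total variation, and does not increase when one Markov kernel is applied to both arguments.*
2. *If $\delta$ is the total variation distance between $P$ and $Q$, then $\delta\le g(P,Q)\le1-(1-\delta)^2$.*
3. *If $V_z$ denotes the uniform distribution on $[0,e^z]$, then*
$$E(P\otimes V_z,\,Q\otimes V_{z'})=e^{-|z-z'|}E(P,Q).$$

**Proof.** Grouping $(x,y)$ with $(y,x)$ shows that one minus the ERA of any function is at least half the integral in (1). Equality holds for $f=q/(p+q)$. For Property 2, use the indicator of $\{q>p\}$ as a ranking function, and bound both densities in (1) from below by $\min(p,q)$. For Property 3, the integrand in (1) vanishes unless both extra coordinates lie in the shorter interval. These coordinates therefore contribute the factor $\min(e^z,e^{z'})^2/e^{z+z'}$. □

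## 3. Transitivity

### 3.1. Fuzzy transitivity

The overlap is a reflexive and symmetric fuzzy relation. Given a conjunctor $C$, a fuzzy relation $R$ is *$C$-transitive* if $C(R_{jk},R_{kl})\le R_{jl}$ for all $j,k,l$. We use the product $T_{\mathbf P}(a,b)=ab$, the Łukasiewicz t-norm $T_{\mathbf L}(a,b)=\max(a+b-1,0)$, and
$$C_*(a,b)=\frac{T_{\mathbf L}(a,b)^2}{T_{\mathbf P}(a,b)},\tag{2}$$
with $C_*(a,b)=0$ when $ab=0$.

A relation $R$ is $T_{\mathbf L}$-transitive exactly when $1-R$ satisfies the triangle inequality. Its *$T_{\mathbf L}$-transitive closure* is the smallest $T_{\mathbf L}$-transitive relation above it [5].

### 3.2. Chains and ROC curves

**Definition 3.1.** For $\ell_1,\dots,\ell_n\in[0,1]$, let $M(\ell_1,\dots,\ell_n)$ be the supremum of $g(P_0,P_n)$ over all input spaces and all distributions $P_0,\dots,P_n$ with $g(P_{i-1},P_i)\le\ell_i$ for every $i$.

We write $L=\ell_1+\dots+\ell_n$. For $L\le1$, Property 2 and the triangle inequality for total variation give
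$$M(\ell_1,\dots,\ell_n)\le1-(1-L)^2.\tag{3}$$

Let $\mathcal R$ be the set of continuous, concave, nondecreasing functions $\phi:[0,1]\to[0,1]$ with $\phi(1)=1$. This set is closed under composition. Each $\phi\in\mathcal R$ satisfies $\phi(t)\ge t$ and is strictly increasing until it reaches 1. Put $A(\phi)=\int_0^1\phi$ and $g(\phi)=2A(\phi)-1$.

By the Neyman–Pearson lemma, the optimal ROC curve
$$\mathrm{ROC}(P,Q)(t)=\sup\Big\{\int h\,dQ\ \Big|\ 0\le h\le1,\ \int h\,dP\le t\Big\}$$
belongs to $\mathcal R$, is traced by the likelihood ratio tests, and has area $A^*(P,Q)$. The next statement adapts the composition argument of [9].

**Proposition 3.2.** *The supremum in Definition 3.1 is attained, and*
$$M(\ell_1,\dots,\ell_n)=\max\big\{g(\phi_n\circ\dots\circ\phi_1)\ \big|\ \phi_i\in\mathcal R,\ g(\phi_i)\le\ell_i\big\}.\tag{4}$$

**Proof.** The set $\mathcal R$ is compact for locally uniform convergence on $(0,1]$. The area is continuous in this topology, and so is composition, because $\phi(t)\ge t$. Hence the maximum exists.

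Given a chain, put $\phi_i=\mathrm{ROC}(P_{i-1},P_i)$. Every test $h$ satisfies $\int h\,dP_i\le\phi_i(\int h\,dP_{i-1})$, so $\mathrm{ROC}(P_0,P_n)\le\phi_n\circ\dots\circ\phi_1$.

Conversely, given the curves, let $P_i$ have distribution function $\Phi_i=\phi_i\circ\dots\circ\phi_1$ on $[0,1]$, with $\Phi_0$ the identity. By concavity, the likelihood ratios of $P_i$ to $P_{i-1}$ and of $P_n$ to $P_0$ are nonincreasing. Therefore $\mathrm{ROC}(P_0,P_n)=\Phi_n$. Likewise $\mathrm{ROC}(P_{i-1},P_i)$ equals $\phi_i$, except that a segment from the origin replaces the part over $[0,\Phi_{i-1}(0)]$ when $\Phi_{i-1}(0)>0$. Hence $g(P_{i-1},P_i)\le g(\phi_i)$. □

### 3.3. Tents and sorted pairs

For $0\le a<b\le1$, the *tent* $\tau_{a,b}\in\mathcal R$ is the curve that joins $(0,0)$, $(a,b)$ and $(1,1)$ by straight segments. If $a=0$, the first segment is vertical and $\tau_{0,b}(0)=b$. We have
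$$g(\tau_{a,b})=b-a,\qquad \tau_{c,b}\circ\tau_{a,c}=\tau_{a,b}\quad(a<c<b).\tag{5}$$

For $\phi\in\mathcal R$, let $F_\phi(s)$ be the length of $\{t\mid\phi(t)\ge s\}$. This function is continuous, concave and nonincreasing on $[0,1]$, with integral $A(\phi)$.

**Definition 3.3.** Let $\phi\in\mathcal R$ differ from the identity. Let $a(\phi)$ be the largest $u\in[0,1]$ such that $\phi(t)/t$ is constant on $(0,u]$. Let $b(\phi)$ be the smallest $u\in[0,1]$ such that $F_\phi(s)/(1-s)$ is constant on $[u,1)$. Empty intervals are allowed. A pair $(\phi,\psi)$ of such curves is *sorted* if $b(\phi)\le a(\psi)$.

Thus the curve leaves $(0,0)$ along a segment that ends at abscissa $a(\phi)$, and reaches $(1,1)$ along a segment that starts at height $b(\phi)$. For $\tau_{a,b}$ these numbers are $a$ and $b$. Any maximizer $t^*$ of $\phi(t)-t$ satisfies
$$a(\phi)\le t^*<\phi(t^*)\le b(\phi).\tag{6}$$

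## 4. Optimal ERAs on chains and cycles

We solve (4) in three stages. First we show that an unsorted pair wastes area. We then reduce the problem to tents, and finally optimize their positions.

**Proposition 4.1.** *Let $\phi,\psi\in\mathcal R$ have Gini coefficients in $(0,1)$, and suppose that $(\phi,\psi)$ is not sorted. Then there are $\tilde\phi,\tilde\psi\in\mathcal R$ with*
$$\tilde\psi\circ\tilde\phi=\psi\circ\phi,\qquad A(\tilde\phi)=A(\phi),\qquad A(\tilde\psi)<A(\psi).$$

**Proof.** Put $\chi=\psi\circ\phi$.

**Step 1. A family of factorizations.** Let $\alpha,\beta>0$ satisfy
$$\max_t\,[\alpha(1-t)+\beta\chi(t)]=1,$$
and let $t_0$ be a maximizer. Put $x=1-t_0$, $y=\chi(t_0)$ and $v=\beta y=1-\alpha x$. Define
$$\tilde\phi(t)=\begin{cases}\beta\chi(t),&t\le t_0,\\ 1-\alpha(1-t),&t\ge t_0,\end{cases}\qquad
\tilde\psi(s)=\begin{cases}s/\beta,&s\le v,\\ \chi\big(1-(1-s)/\alpha\big),&s\ge v.\end{cases}$$
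Since $\alpha/\beta$ is a supergradient of $\chi$ at $t_0$, both curves lie in $\mathcal R$. Their composition is $\chi$.

We have $\tilde\phi(t)=1-\int_t^1\max(\alpha,\beta\chi')$. As $\beta/\alpha$ runs from $0$ to $\infty$, the point $(\alpha,\beta)$ moves continuously from $(1,0)$ to $(0,1)$. So $A(\tilde\phi)$ moves continuously from $1/2$ to $A(\chi)$. Since $1/2<A(\phi)<A(\chi)$, we can fix $\alpha,\beta>0$ with $A(\tilde\phi)=A(\phi)$.

Define $d,e\ge0$ by
$$yd=\int_0^{t_0}\chi,\qquad xe=\int_{t_0}^1(\chi-y),$$
with $d=0$ if $y=0$ and $e=0$ if $x=0$. The curve $\chi$ lies below its supporting line, so $d\le\beta y/(2\alpha)$ and $e\le\alpha x/(2\beta)$. Hence
$$4de\le xy.\tag{7}$$

The numbers $D=x/2+d$ and $H=y/2+e$ are positive. Integration gives
$$A(\tilde\phi)=x/2+vD,\qquad A(\tilde\psi)=y/2+(1-v)H.$$
It therefore suffices to prove
$$\frac{A(\phi)-x/2}{D}+\frac{A(\psi)-y/2}{H}>1.\tag{8}$$

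**Step 2. Proof of (8).** Put $F=F_\phi$, $w=-F'$ and $u=\phi(t_0)$. Then $\psi(u)=y$. Also $F(u)=x$, since $\phi$ cannot be constant just to the left of a point where $\chi$ has a positive supergradient. Changing variables gives
$$yd=\int_0^u\psi\,w,\qquad xe=\int_u^1F\,\psi'.\tag{9}$$

We claim that
$$\frac1D\int_0^u\Big(F-\frac x2\Big)+\frac1H\int_0^u\Big(\psi-\frac y2\Big)\ \ge\ u,\tag{10}$$
with equality only if $u\le a(\psi)$.

This is trivial for $u=0$. Let $u>0$, so that $y>0$. The function $\Delta(s)=\psi(s)-ys/u$ is nonnegative and concave on $[0,u]$. Put $I=\int_0^u(F-x)=\int_0^u s\,w(s)\,ds$. By (9),
$$ud-I=\frac uy\int_0^u\Delta w\ \ge\ 0.$$
The left side of (10) minus its right side therefore equals
$$\frac1H\int_0^u\Delta-\frac{u}{yD}\int_0^u\Delta w.\tag{11}$$

Now $\Delta(s)/s$ is nonincreasing and $w$ is nondecreasing. Chebyshev's integral inequality for the measure $s\,ds$ yields
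$$\int_0^u\Delta w\ \le\ \frac{2I}{u^2}\int_0^u\Delta\ \le\ \frac{2d}{u}\int_0^u\Delta.\tag{12}$$
So (11) is at least
$$\Big(\frac1H-\frac{2d}{yD}\Big)\int_0^u\Delta=\frac{xy-4de}{2yDH}\int_0^u\Delta,$$
which is nonnegative by (7).

Suppose that $u>a(\psi)$. Then $\Delta>0$ on $(0,u)$. If $w=0$ almost everywhere on this interval, (11) is positive. Otherwise $I<ud$, and the second inequality in (12) is strict. This proves the claim.

Now reflect $s\mapsto1-s$ and exchange $(F,x,d,D)$ with $(\psi,y,e,H)$. This preserves (7) and (9), so the same argument gives
$$\frac1D\int_u^1\Big(F-\frac x2\Big)+\frac1H\int_u^1\Big(\psi-\frac y2\Big)\ \ge\ 1-u,$$
with equality only if $u\ge b(\phi)$. Since $b(\phi)>a(\psi)$, this inequality or (10) is strict. Their sum is (8). □

**Proposition 4.2.** *Let $n\ge2$, let all $\ell_i$ be positive, and let $L<1$. Then the maximum in (4) is attained by tents $\tau_{a_i,b_i}$ with*
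$$b_i-a_i=\ell_i,\qquad 0\le a_1<b_1\le a_2<\dots\le a_n<b_n\le1.\tag{13}$$

**Proof.** Let $(\phi_1,\dots,\phi_n)$ be any maximizer. By (3), its composition is below 1 on some interval. If $g(\phi_i)<\ell_i$, we could replace $\phi_i$ by $(1-\varepsilon)\phi_i+\varepsilon$ for a small $\varepsilon>0$. This would increase the composition, strictly so on that interval. Hence every maximizer has $g(\phi_i)=\ell_i$ for all $i$. By Proposition 4.1, all consecutive pairs of every maximizer are then sorted.

Fix $i$. Let $T=\phi_{i-1}\circ\dots\circ\phi_1(U)$, with $U$ uniform on $[0,1]$. Let $S$ be independent of $T$, with distribution function $\phi_n\circ\dots\circ\phi_{i+1}$. Empty compositions are the identity. The area of the full composition is
$$\Pr\{S\le\phi_i(T)\}.\tag{14}$$

By sortedness, (6) and induction, $\Pr\{T\ge t\}$ is proportional to $1-t$ on $[a(\phi_i),1]$, and $\Pr\{S\le s\}$ is proportional to $s$ on $[0,b(\phi_i)]$. By concavity, $T$ has a nondecreasing density and $S$ a nonincreasing one. Their joint density is therefore maximal throughout the rectangle
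$$[a(\phi_i),1]\times[0,b(\phi_i)].$$

Let $\bar\tau\ge\phi_i$ be the tent formed by the tangents to $\phi_i$ at $(0,0)$ and $(1,1)$. The first tangent is taken to be vertical if $\phi_i(0)>0$. The region between $\phi_i$ and $\bar\tau$ lies in the rectangle.

Lower the apex of $\bar\tau$ until the resulting tent $\tau$ has $g(\tau)=\ell_i$, and replace $\phi_i$ by $\tau$. This adds and removes regions of equal area, and the joint density is maximal on the added region. So (14) does not decrease. The new tuple is again a maximizer, hence again sorted. Repeating the replacement for each $i$ proves the statement. □

**Proposition 4.3.** *If $L\ge1$, then $M(\ell_1,\dots,\ell_n)=1$. If at most one $\ell_i$ is positive, then $M(\ell_1,\dots,\ell_n)=L$. In all other cases, the equations*
$$\sinh\zeta_i=\ell_i\sinh\theta,\qquad\zeta_1+\dots+\zeta_n=\theta\tag{15}$$
*have exactly one solution with $\theta>0$, and the largest optimal ERA between the ends of the chain is*
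$$\boxed{\ \frac{1+M(\ell_1,\dots,\ell_n)}2=\cosh\theta\ \prod_{i=1}^n\frac{\cosh\frac{\theta-\zeta_i}2}{\cosh\frac{\theta+\zeta_i}2}\ }\tag{16}$$

**Proof.** If $L\ge1$, compose adjacent tents that cover $[0,1]$ and use (5). If $\ell_i=0$, then $\phi_i$ is the identity, and the index $i$ drops out of (4), (15) and (16). We may thus work under the assumptions of Proposition 4.2.

The function $\theta\mapsto\sum_i\operatorname{arsinh}(\ell_i\sinh\theta)-\theta$ is strictly convex on $[0,\infty)$. It vanishes at 0 with slope $L-1<0$, and it tends to infinity. So it has exactly one positive root.

**Step 1. The area of a chain of tents.** Let $\tau_i=\tau_{a_i,b_i}$ satisfy (13), and let $A$ be the area of their composition. Put
$$\kappa_i=\frac{a_i(1-b_i)}{b_i(1-a_i)}\in[0,1),\qquad c_i=\prod_{j\le i}\frac{1-a_j}{1-b_j},\qquad c_i'=\prod_{j>i}\frac{b_j}{a_j}.$$

For $0\le i<n$, the variable $\tau_i\circ\dots\circ\tau_1(U)$ has density $c_i(1-u_i)$. Here $u_0=0$, and for $i\ge1$ the function $u_i$ takes values in $[0,1]$ and vanishes outside $[0,b_i]$. This follows by induction from
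$$1-u_i(t)=\kappa_i\big(1-u_{i-1}(ta_i/b_i)\big),\qquad t<b_i.$$

Similarly, for $1\le i\le n$, the distribution function $\tau_n\circ\dots\circ\tau_{i+1}$ has density $c_i'(1-v_i)$. Here $v_n=0$, and for $i<n$ the function $v_i$ takes values in $[0,1]$ and vanishes outside $[a_{i+1},1]$. The recursion is
$$1-v_{i-1}(s)=\kappa_i\big(1-v_i(\tau_i(s))\big),\qquad s>a_i.$$

Put $x_i=2\int t\,u_i(t)\,dt$ and $y_i=2\int(1-s)v_i(s)\,ds$. For $1\le i<n$,
$$0<x_i\le b_i^2,\qquad0<y_i\le(1-a_{i+1})^2.\tag{17}$$

Expand the joint density in (14). The product $u_{i-1}(t)v_i(s)$ vanishes almost everywhere below $\tau_i$, so
$$2A=c_{i-1}c_i'\Big(1+\ell_i-x_{i-1}\frac{b_i}{a_i}-y_i\frac{1-a_i}{1-b_i}\Big),\qquad1\le i\le n.\tag{18}$$
Terms containing $x_0=0$ or $y_n=0$ are omitted. The same computation for an identity map inserted between $\tau_i$ and $\tau_{i+1}$ gives
$$2A=c_ic_i'\,(1-x_i-y_i),\qquad1\le i<n.\tag{19}$$

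**Step 2. Optimality conditions.** From now on the tents form a maximizer. The quantities $c_{i-1},c_i',x_{i-1},y_i$ do not depend on $a_i$. For $i=1$, the right side of (18) is strictly decreasing in $a_1$, so $a_1=0$. In the same way $b_n=1$. Hence $\kappa_1=\kappa_n=0$.

Put $\xi_i=x_{i-1}/a_i^2$ for $i>1$ and $\eta_i=y_i/(1-b_i)^2$ for $i<n$, and set $\xi_1=\eta_n=1$. All these numbers lie in $(0,1]$. Integrating the recursions of Step 1 gives
$$1-\frac{x_i}{b_i^2}=\kappa_i(1-\xi_i)\quad(i<n),\qquad1-\frac{y_{i-1}}{(1-a_i)^2}=\kappa_i(1-\eta_i)\quad(i>1).\tag{20}$$
For $1<i<n$, the derivative of (18) with respect to $a_i$, with $\ell_i$ fixed, has the sign of $\xi_i-\eta_i$.

We claim that $b_i<a_{i+1}$ for all $i<n$. Otherwise, take a maximal run $j<k$ with $b_i=a_{i+1}$ for $j\le i<k$. If $j>1$, tent $j$ can move to the left, so $\xi_j\ge\eta_j$. For $j=1$ this inequality holds because $\xi_1=1$. Likewise $\xi_k\le\eta_k$. Within the run, (20) reads
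$$1-\xi_{i+1}=\kappa_i(1-\xi_i),\qquad1-\eta_i=\kappa_{i+1}(1-\eta_{i+1}).$$
Consequently
$$\xi_j\le\xi_k\le\eta_k\le\eta_j\le\xi_j.$$
These four numbers are equal, and their value is 1 because every $\kappa_i<1$. By (17) and maximality of the run, this forces $j=1$ and $k=n$. Then $L=1$, a contradiction.

Each inner tent can thus move in both directions, so $\xi_i=\eta_i$ for $1<i<n$.

**Step 3. Solving the conditions.** Put $X_i=\sqrt{x_i}$ and $Y_i=\sqrt{y_i}$ for $1\le i<n$. Set $(X_0,Y_0)=(0,1)$ and $(X_n,Y_n)=(1,0)$. For every $1\le i\le n$ there are $\nu_i,\omega_i>0$ such that
$$(X_{i-1},Y_i)=\nu_i(a_i,1-b_i),\quad(X_i,Y_{i-1})=\omega_i(b_i,1-a_i),\quad1-\omega_i^2=\kappa_i(1-\nu_i^2).\tag{21}$$
For inner indices this follows from (20) and $\xi_i=\eta_i$. For $i=1$ and $i=n$ it holds with $\omega_i=1$. From (21),
$$X_iY_{i-1}-X_{i-1}Y_i=b_i(1-a_i)(1-\kappa_i)=\ell_i.\tag{22}$$

Let $\rho_i=\nu_i/\omega_i$. By (21), the products defining $c_i$ and $c_i'$ telescope to $c_i=\rho_1\cdots\rho_i/Y_i$ and $c_i'=\rho_{i+1}\cdots\rho_n/X_i$. So (19) becomes
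$$A=\rho_1\cdots\rho_n\,\frac{1-X_i^2-Y_i^2}{2X_iY_i},\qquad1\le i<n.\tag{23}$$
The fraction is therefore independent of $i$. It exceeds 1, because $X_i+Y_i\le b_i+1-a_{i+1}<1$. Write it as $\cosh\theta$ with $\theta>0$.

Then $X_i^2+Y_i^2+2X_iY_i\cosh\theta=1$ for $0\le i\le n$. The nonnegative solutions of this equation have the form
$$X_i=\frac{\sinh\sigma_i}{\sinh\theta},\qquad Y_i=\frac{\sinh(\theta-\sigma_i)}{\sinh\theta},\qquad0\le\sigma_i\le\theta.$$
Here $\sigma_0=0$ and $\sigma_n=\theta$. With $\zeta_i=\sigma_i-\sigma_{i-1}$, Eq. (22) turns into (15).

Finally, adding the coordinates in (21) and applying the sum-to-product formulas gives
$$\rho_i=\frac{X_{i-1}+Y_i}{X_i+Y_{i-1}}\cdot\frac{1+\ell_i}{1-\ell_i}
=\frac{\sinh\frac{\theta-\zeta_i}2}{\sinh\frac{\theta+\zeta_i}2}\cdot\frac{\sinh\theta+\sinh\zeta_i}{\sinh\theta-\sinh\zeta_i}
=\frac{\cosh\frac{\theta-\zeta_i}2}{\cosh\frac{\theta+\zeta_i}2}.$$
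Substitution in (23) proves (16). □

Although ROC curves do not commute, $M$ is thus symmetric in its arguments. Equations (15) also describe a polygon with sides $\ell_1,\dots,\ell_n,1$ inscribed in a hyperbola of the Minkowski plane [10]. In that picture, (22) is Ptolemy's relation.

For $n=2$ and $L<1$, we have $x_1=\ell_1^2$ and $y_1=\ell_2^2$. So (19) gives
$$1+M(\ell_1,\ell_2)=\frac{1-\ell_1^2-\ell_2^2}{(1-\ell_1)(1-\ell_2)}.\tag{24}$$
Together with the case $L\ge1$, this says that $1-M(\ell_1,\ell_2)=C_*(1-\ell_1,1-\ell_2)$.

**Example 4.4.** Let $A^*_{12}=A^*_{23}=A^*_{34}=5/8$, so that $\ell_i=1/4$. Then $\sinh\zeta_i=1/2$, and (16) gives $A^*_{14}\le25/27\approx0.926$. Equality holds for
$$\mathcal D_1=\tfrac1{18}(0,3,5,10),\quad\mathcal D_2=\tfrac1{24}(6,3,5,10),\quad\mathcal D_3=\tfrac1{24}(10,5,3,6),\quad\mathcal D_4=\tfrac1{18}(10,5,3,0).$$
Applying (24) twice gives only $815/864\approx0.943$, and (3) gives $31/32\approx0.969$.

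We now show that Proposition 4.3 is the only restriction on a cycle.

**Proposition 4.5.** *Let $r\ge3$ and $\ell_1,\dots,\ell_r\in[0,1]$, indexed cyclically so that $\ell_r$ is largest. There exist class distributions with*
$$g(\mathcal D_k,\mathcal D_{k+1})=\ell_k\quad(k<r),\qquad g(\mathcal D_r,\mathcal D_1)=\ell_r$$
*if and only if $\ell_r\le M(\ell_1,\dots,\ell_{r-1})$.*

**Proof.** Necessity follows from Definition 3.1. For sufficiency, put $n=r-1$.

**Case 1.** *At least two of the $\ell_k$ equal 1.* Delete all edges of value 1 from the cycle. This leaves at least two paths. Realize each path by distributions $V_z$, using Property 3 of Proposition 2.2, and place different paths on disjoint sets.

**Case 2.** *$\ell_1,\dots,\ell_n<1$.* Let $P_0,\dots,P_n$ attain $M(\ell_1,\dots,\ell_n)$. For $s\in[0,1]$ put $P_i^s=(1-s)P_0+sP_i$. These are the images of the $P_i$ under one Markov kernel. By Proposition 2.2, the functions
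$$d_i(s)=\log\frac{E(P_{i-1}^s,P_i^s)}{1-\ell_i}$$
are continuous and nonnegative.

Put $z_i(s)=\sum_{j\le i}\varepsilon_jd_j(s)$ with fixed signs $\varepsilon_j=\pm1$. Choose the signs successively so that $\varepsilon_iz_{i-1}(0)\le0$. Then $|z_n(0)|\le\max_id_i(0)$.

Now let $\mathcal D_{i+1}=P_i^s\otimes V_{z_i(s)}$ for $0\le i\le n$. By Property 3, $E_{i,i+1}=1-\ell_i$ for $1\le i\le n$ and every $s$, while
$$E_{1r}=E(P_0^s,P_n^s)\,e^{-|z_n(s)|}.$$
At $s=0$ this is at least $\min_{i\le n}(1-\ell_i)\ge1-\ell_r$. At $s=1$ it is at most $1-M(\ell_1,\dots,\ell_n)\le1-\ell_r$. By continuity it equals $1-\ell_r$ for some $s$. □

Combining this with (24) settles the three-class case.

**Corollary 4.6.** *A reflexive and symmetric fuzzy relation on three classes is the overlap relation of an optimal ensemble if and only if it is $C_*$-transitive.*

The right side of (24) is at most $(1+\ell_1)(1+\ell_2)$, and this product is at least 2 when $\ell_1+\ell_2\ge1$. This gives a simpler, weaker law.

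**Corollary 4.7.** *The function $\log(2A^*)$ is a metric on distributions.*

We can also say which triplets are compatible with the representability notion of [16].

**Proposition 4.8.** *Let $E_{12},E_{23},E_{13}\in[0,1]$. There exist class distributions whose optimal ensemble has these overlaps and is ERA ranking representable if and only if*
$$C_*(E_{12},E_{23})\le E_{13}\le T_{\mathbf P}(E_{12},E_{23}).$$

**Proof.** Suppose that one function $f$ is optimal for all three pairs. For each pair, the ROC curve of $f$, with ties broken at random, lies below the optimal curve and has the same area. So the two curves coincide. Hence $\mathrm{ROC}(\mathcal D_1,\mathcal D_3)=\psi\circ\phi$, where $\phi$ and $\psi$ are the optimal curves of the pairs $(1,2)$ and $(2,3)$.

The function $1-F_\phi$ is convex and vanishes at 0. Thus, for $c\in(0,1]$,
$$\int_0^1(c-\phi)_+=\int_0^c(1-F_\phi)\le c^2\big(1-A(\phi)\big).$$
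The convex function $1-\psi$ is a nonnegative mixture of the functions $s\mapsto(c-s)_+$, whose integrals are $c^2/2$. Therefore
$$1-A(\psi\circ\phi)\le2\big(1-A(\phi)\big)\big(1-A(\psi)\big),$$
which is the upper bound. The lower bound follows from Corollary 4.6.

Conversely, let $\mathcal D_2$ be uniform on $[0,1]$. Let $\mathcal D_1$ spread mass $\alpha$ uniformly over $[0,x]$ and the rest over $[-1,0]$. Let $\mathcal D_3$ spread mass $\beta$ uniformly over $[1-y,1]$ and the rest over $[1,2]$. Here $x,y\in(0,1]$. The identity is an optimal ranking function for all three pairs, and (1) gives
$$E_{12}=\alpha x,\qquad E_{23}=\beta y,\qquad E_{13}=\alpha\beta\,C_*(x,y).$$
Keep the first two values fixed and move $(x,y)$ from $(E_{12},E_{23})$ to $(1,1)$. Then $E_{13}$ runs through the stated interval. If $E_{12}E_{23}=0$, take $x=y=1$. □

## 5. The transitive closure

Since $g$ violates the triangle inequality, a chain from $P$ to $Q$ can be shorter than the direct step. We now determine how short it can be.

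**Definition 5.1** (See [13]). The *probability Jaccard index* is
$$J(P,Q)=\int_{pq>0}\frac{p(x)q(x)}{m(x)}\,d\mu(x),\qquad m(x)=\int\max\big(p(x)q(y),\,q(x)p(y)\big)\,d\mu(y).$$

For uniform distributions on two sets, $J$ is the ordinary Jaccard index of those sets. We need one known property, and recall its short proof.

**Proposition 5.2** (See [11,13]). *The function $1-J$ satisfies the triangle inequality.*

**Proof.** Let $\mu$ dominate the three distributions involved. Take a Poisson process on $\mathcal X\times(0,\infty)$ with intensity $d\mu\,dt$, and let $N_P$ be its point with the smallest value of $t/p(x)$. A point $(x,t)$ with $p(x)q(x)>0$ equals both $N_P$ and $N_Q$ exactly when the region
$$\big\{(y,t')\ \big|\ t'<t\max\big(p(y)/p(x),\,q(y)/q(x)\big)\big\}$$
contains no point of the process. This region has measure $t\,m(x)/(p(x)q(x))$. Integrating over $(x,t)$ by the Mecke formula gives $\Pr\{N_P=N_Q\}=J(P,Q)$. The union bound completes the proof. □

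**Proposition 5.3.** *For all distributions $P$ and $Q$ on $\mathcal X$,*
$$\inf\ \sum_{i=1}^ng(P_{i-1},P_i)=1-J(P,Q),$$
*where the infimum is over all finite chains $P=P_0,P_1,\dots,P_n=Q$ on $\mathcal X$.*

**Proof.**

**Step 1. Lower bound.** By (1), $E(P,Q)=\int(p+q-m)\,d\mu$, and the integrand vanishes where $pq=0$. Since $m\ge\max(p,q)$,
$$J(P,Q)-E(P,Q)=\int_{pq>0}\frac{(m-p)(m-q)}m\,d\mu\ \ge\ 0.$$
So $1-J\le g$. By Proposition 5.2, every chain has length at least $1-J(P,Q)$.

**Step 2. Upper bound.** For $\lambda>0$, let $Z(\lambda)=\int\max(p,\lambda q)\,d\mu$, and let $R_\lambda$ have density $\max(p,\lambda q)/Z(\lambda)$. Distributions of this form also occur in the Pareto optimality proof of [13]. In total variation, $R_\lambda$ tends to $P$ as $\lambda\to0$ and to $Q$ as $\lambda\to\infty$.

The function $\beta(\lambda)=\lambda/Z(\lambda)$ is continuous and nondecreasing, with limits 0 and 1. Put $G(\lambda)=Q\{p\le\lambda q\}$.

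For $\lambda<\lambda'$, the likelihood ratio $h=dR_{\lambda'}/dR_\lambda$ has mean 1 under $R_\lambda$. Its values lie between
$$h_0=Z(\lambda)/Z(\lambda')\qquad\text{and}\qquad h_1=\beta(\lambda')/\beta(\lambda).$$
By (1), $g(R_\lambda,R_{\lambda'})$ is half the mean absolute difference of two independent copies of $h$. Rescale $h$ to $[0,1]$ and use $|s-t|\le s+t-2st$. This gives
$$g(R_\lambda,R_{\lambda'})\le\frac{(h_1-1)(1-h_0)}{h_1-h_0}
=\big(\beta(\lambda')-\beta(\lambda)\big)\frac{Z(\lambda')-Z(\lambda)}{\lambda'-\lambda}
\le\big(\beta(\lambda')-\beta(\lambda)\big)G(\lambda').$$

Consider the chain $P,R_{\lambda_1},\dots,R_{\lambda_k},Q$, where the $\lambda_j$ partition $[\varepsilon,1/\varepsilon]$. Let first the mesh and then $\varepsilon$ tend to zero. The first and last steps vanish in the limit, so the infimum is at most
$$\int_0^\infty G\,d\beta=\int\big(1-\beta(p/q)\big)\,dQ=1-J(P,Q).$$
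The last equality holds because $\beta(p(x)/q(x))=p(x)/m(x)$ wherever $q(x)>0$. □

**Corollary 5.4.** *On the set of all distributions on $\mathcal X$, the $T_{\mathbf L}$-transitive closure of $E$ is $J$. Equivalently, $1-J$ is the largest metric that nowhere exceeds the optimal Gini coefficient.*

Proposition 4.3 tells us exactly how far apart the two can be. Define a continuous function $\Psi:[0,1]\to[0,1]$ by $\Psi(0)=0$, $\Psi(1)=1$ and
$$\Psi\Big(\frac\theta{\sinh\theta}\Big)=2\cosh\theta\;e^{-\theta\tanh(\theta/2)}-1,\qquad\theta>0.$$

**Proposition 5.5.** *For $L\in[0,1]$, the supremum of $M(\ell_1,\dots,\ell_n)$ over all $n$ and all $\ell_i\ge0$ with sum $L$ is $\Psi(L)$. Moreover, for all $P$ and $Q$,*
$$1-J(P,Q)\ \le\ g(P,Q)\ \le\ \Psi\big(1-J(P,Q)\big),\tag{25}$$
*and neither bound can be improved at any value of $J$.*

**Proof.** The first statement is clear for $L\in\{0,1\}$, so let $0<L<1$. The maximum in (4) is attained by tents, and tents can be split by (5). Hence splitting an argument of $M$ into two parts does not decrease $M$. It suffices to find the limit of $M$ as $\max_i\ell_i\to0$.

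In this limit, $\sum_i\operatorname{arsinh}(\ell_i\sinh\theta)-\theta$ tends pointwise to $L\sinh\theta-\theta$. Each of these functions changes sign exactly once on $(0,\infty)$. So the root of (15) tends to the solution of $\theta/\sinh\theta=L$.

The logarithm of the $i$th factor in the product in (16) is $-\zeta_i\tanh(\theta/2)+O(\zeta_i^2)$. Since $\sum_i\zeta_i=\theta$ and $\max_i\zeta_i\to0$, it follows that $M\to\Psi(L)$.

The lower bound in (25) was proved in Proposition 5.3. The upper bound is trivial if $J=0$. Otherwise, apply the first statement to chains whose length tends to $1-J$.

The inequality $m\ge\max(p,q)$ shows that $1-J$ is at least the total variation distance. On a two-point space, $g$ equals that distance. So the lower bound is attained at every value of $J$.

For the upper bound, take the ends $P,Q$ of an extremal chain whose $\ell_i$ are small and sum to $L$. Then $1-J(P,Q)\le L$, and $g(P,Q)$ is as close to $\Psi(L)$ as we wish. Now move a fraction $s$ of the mass of $Q$ to a new point. This multiplies $E$ by $1-s$, so it does not decrease $g$. Meanwhile $J$ varies continuously and vanishes at $s=1$. For some $s$ we therefore have $1-J=L$. □

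A numerical evaluation puts the maximum of $\Psi(L)/L$ at about $1.16$.

## 6. Practical considerations

### 6.1. Detecting suboptimal ranking functions

The ERA of a fitted function is only a lower bound on the optimal ERA, and by itself does not show whether improvement is possible. The other members of the ensemble can supply that information.

Suppose that $f_{12}$ and $f_{23}$ both have ERA $0.60$, and that $f_{13}$ has ERA $0.75$. If the first two were optimal, (24) would give $A^*_{13}\le23/32\approx0.719$. So at least one of them can be improved, whatever the distributions are.

By Proposition 4.5, no stronger test for optimality can be based on the ERAs of a single cycle. The test is informative only for strongly overlapping classes, namely when $L<1$. With finite data it should be applied to confidence intervals for the ERAs.

### 6.2. Group privacy

Suppose that no attack separates the outputs of a randomized algorithm on two neighbouring data sets with ERA above $0.55$. Two data sets that differ in $n$ records are joined by a chain of $n$ such steps. Table 1 shows the resulting guarantees. The last row is the best possible given only the ERAs along the chain.

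**Table 1.** Upper bounds on the ERA of an attack on a group of $n$ records, rounded to three decimals.

| $n$ | 2 | 3 | 5 | 8 |
|---|---|---|---|---|
| Total variation bound (3) | 0.680 | 0.755 | 0.875 | 0.980 |
| Sharp bound (16) | 0.605 | 0.664 | 0.787 | 0.952 |

## 7. Conclusion

Optimality of its ranking functions is enough to impose a distribution-independent transitivity law on a one-versus-one ensemble. For three classes this law is $C_*$-transitivity of the overlap relation. For longer cycles it is given by (15) and (16), and in both cases the condition is necessary and sufficient. Closing the overlap relation under the triangle inequality produces the probability Jaccard index, which can therefore be defined in terms of ranking alone.

We have not characterized the complete matrix of optimal ERAs for four or more classes, where several cycles must be realized at once. The proof of Proposition 5.2 writes $1-J$ as a disagreement probability, and (25) keeps $g$ close to it. This suggests that inequalities other than those for cycles will be needed for that problem.
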